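\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Hit}{\mathrm{HitT}}
\newcommand{\En}{\mathcal{E}}

\title{Testing Markov Chains From a Trajectory of Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe one trajectory of an unknown Markov chain $P$ on $n$ states, started from an arbitrary state, and must decide whether $P$ equals a given chain $Q$ or is $\eps$-far from it in the spectral distance of Daskalakis, Dikkala and Gravin. For symmetric chains, they gave a tester whose trajectory length depends on the hitting time of $Q$, and conjectured that the optimal length is $\Theta(n/\eps)$. Cherapanamjeri and Bartlett later removed the hitting time, with a length of $\widetilde O(n/\eps^4)$.

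We prove the conjecture, with no logarithmic factors. The bound $O(n/\eps)$ holds as soon as one of the two chains is reversible, whatever their stationary distributions. For two arbitrary chains the same tester needs $O(n\log n/\eps)$ steps, which is optimal up to the logarithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model of a random process often has to be checked against a single record of that process. If the process is a Markov chain, the record may reveal only a small part of the transition matrix, since the chain can stay in one region of its state space for the whole observation. Moreover, the number of times we see each row of the matrix is decided by the transitions we are trying to test. The usual remedy is to assume that the chain mixes or covers its state space quickly. This paper shows that identity testing can be done at the optimal rate without such an assumption.

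\paragraph{The Testing Problem.}
We work in the model of Daskalakis, Dikkala and Gravin~\cite{DDG18}. For transition matrices $P$ and $Q$ on $[n]$, put
\[
\Dist(P,Q)=1-\rho(S),\qquad S=\Big[\sqrt{P_{ij}Q_{ij}}\Big]_{i,j\in[n]},
\]
where $\rho$ is the spectral radius. The powers of $S$ give the Hellinger affinity between trajectories of the two chains~\cite{Kaz78}, so $\Dist(P,Q)$ measures how fast the chains separate from the least favorable starting state. A tester is given $Q$, $\eps$, and one trajectory $X_0,X_1,\dots$ of $P$. For every starting state, it must distinguish with probability at least $2/3$ between
\begin{equation}
P=Q\qquad\text{and}\qquad \Dist(P,Q)\ge\eps. \label{eq:problem}
\end{equation}

The main theorem of~\cite{DDG18} solves~\eqref{eq:problem} for symmetric $P$ and $Q$ with $\widetilde O(\Hit_Q\log\Hit_Q+n/\eps)$ steps, where $\Hit_Q$ is the hitting time of $Q$. No function of $n$ and $\eps$ bounds this quantity: consider two cliques joined by an edge of tiny weight. The same paper gives a lower bound of $\Omega(n/\eps)$ and conjectures that it is tight. Cherapanamjeri and Bartlett~\cite{CB19} obtained $\widetilde O(n/\eps^4)$ and asked again whether $n/\eps$ can be reached.

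\paragraph{Our Results.}
We prove the conjecture for a class of chains much larger than the symmetric ones. Theorem~\ref{thm:upper} gives one tester with the guarantees in the last two rows of the following table. Here $\pi^P,\pi^Q$ are the stationary distributions and $\pi_*=\min_i\pi^Q_i\le 1/n$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & Assumptions & Trajectory length\\ \hline
\cite{DDG18} & both symmetric & $\widetilde O(\Hit_Q\log\Hit_Q+n/\eps)$\\
\cite{CB19} & both symmetric & $\widetilde O(n/\eps^4)$\\
\cite{FW22} & both reversible, $\|\pi^P/\pi^Q-1\|_\infty\le\eps/2$ & $\widetilde O(1/(\pi_*\eps^4))$\\ \hline
This paper & $P$ or $Q$ reversible & $O(n/\eps)$\\
This paper & none & $O(n\log n/\eps)$\\ \hline
\end{tabular}
\end{center}

Our constants are absolute, and neither chain has to be irreducible or aperiodic. The running time is linear in the trajectory length plus $n^2$. Theorem~\ref{thm:lower} verifies the lower bound of~\cite{DDG18} for all $n\ge4$ and $\eps\le1/8$. Hence the worst-case complexity is $\Theta(n/\eps)$ for both symmetric and reversible chains. When neither chain is reversible, a gap of $\log n$ remains.

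The earlier testers in the table extract i.i.d.\ samples from the trajectory, which requires waiting until some set of states has been covered. We instead apply a $\chi^2$-type statistic to the transitions that happen to be observed. The main new fact is that, if the trajectory is stopped at an independent geometric time, this statistic has second moment at most $24n^2$ under the null hypothesis, for \emph{every} chain and every starting state. This is the same order as for independent samples from a domain of size $n^2$.

\paragraph{Related Work.}
Tests of $\chi^2$ type for transition matrices are classical~\cite{AG57,Bil61}; their analysis fixes the chain and lets the length tend to infinity. For independent samples, variants of Pearson's statistic achieve the optimal sample complexity~\cite{VV14,ADK15}, also in Hellinger distance~\cite{DKW18}. Our statistic is a sum over rows of statistics of this kind.

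For Problem~\eqref{eq:problem}, the tester of~\cite{CB19} uses sparsest cuts to find well-connected sets of states and studies the chain watched on each set. We also use watched chains, but only on pairs of states and only in the analysis. Fried and Wolfer~\cite{FW22} extended the method of~\cite{CB19} to reversible chains, and Wolfer and Watanabe~\cite{WW23} reduced a restricted form of the reversible problem to the symmetric one. Another line of work~\cite{WK20,CDL21} measures distance by the worst row. There the tester has to reach every state, so mixing or covering parameters enter the bounds.

Recently Bensimon, Kontorovich and Wolfer~\cite{BKW26} showed that any irreducible chain can be \emph{learned} under the loss $-2\log\rho(S)$ from $\widetilde O(n^2/\eps)$ steps, and that $\Omega(n^2/\eps)$ steps are necessary. By our results, testing is cheaper by a factor of about $n$. The visit-weighted Hellinger distance that appears in our analysis was used as a loss for estimation by Sart~\cite{Sar14}.

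\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and describes the stopped trajectory. Section~\ref{sec:distance} relates $\Dist(P,Q)$ to the rows that the trajectory visits. Section~\ref{sec:testing} presents and analyzes the tester, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:open} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n\ge2$ and $0<\eps\le1$. We write $P_i$ for the $i$th row of $P$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and Euclidean norm. A sum over $s\ne t$ runs over ordered pairs. We put
\[
h_i=\sum_j\Big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\Big)^2=2-2\sum_jS_{ij},
\]
which is twice the squared Hellinger distance between $P_i$ and $Q_i$. In Sections~\ref{sec:prelim}--\ref{sec:testing}, $X_0,X_1,\dots$ is a trajectory of $P$ with an arbitrary initial distribution.

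\subsection{Reversible Markov Chains}

\begin{definition}
A chain $P$ is \emph{reversible} if there is a positive vector $\pi$ with $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. Symmetric chains are the case of constant $\pi$.
\end{definition}

A reversible chain is the random walk on the network with conductances $\pi_iP_{ij}$. For $i\neq j$ with $P_{ij}>0$, let $R_{ij}$ be the effective resistance between $i$ and $j$. Let $\gamma_{ij}$ be the probability that the chain started at $i$ reaches $j$ before it returns to $i$. We use two standard facts (see~\cite[Chapters 2 and 4]{LP16}):
\begin{equation}
\pi_i\gamma_{ij}=\pi_j\gamma_{ji}=\frac1{R_{ij}},\qquad\qquad
\sum_{i<j:\,P_{ij}>0}\pi_iP_{ij}R_{ij}\le n-1. \label{eq:foster}
\end{equation}
The second is Foster's theorem~\cite{Fos49}, applied to each connected component.

\subsection{Stopping at a Geometric Time}

Fix an integer $m\ge1$. After each transition, toss an independent coin that says ``stop'' with probability $1/m$. Let $T\ge1$ be the number of transitions made when this first happens. Then $T$ is independent of the trajectory, and
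\begin{equation}
\Pr[T=k]\le 1/m\ \text{ for all }k,\qquad \Pr[T<m/100]\le0.01,\qquad \Pr[T>5m]\le e^{-5}<0.01. \label{eq:T}
\end{equation}

The \emph{observed transitions} are $X_t\to X_{t+1}$ for $t<T$. A \emph{visit} to $i$ is a time $t<T$ with $X_t=i$. Let $N_i$ be the number of visits to $i$, so that $\sum_iN_i=T$, and let $N=(N_1,\dots,N_n)$. Let $Y_{i,1},\dots,Y_{i,N_i}$ be the states that immediately follow the visits to $i$, in order. Finally, set
\[
M_i=\max\{N_i-1,0\},\qquad\qquad H=\sum_iN_ih_i=\sum_{t<T}h_{X_t}.
\]

Visits are stopping times for the chain together with its coins, and the process starts afresh at each of them. This gives two decompositions, valid for every $P$.

\paragraph{Excursions from one state.}
The $s$th \emph{excursion} from $i$ runs from the $s$th visit to $i$ until the next one, or until time $T$ if there is no next visit. We give it the mark $\zeta_s=0$ in the first case and $\zeta_s=1$ in the second. The strong Markov property gives:
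\begin{itemize}
\item[(E)] Given $N_i\ge1$, the marked excursions from $i$ are distributed as an i.i.d.\ sequence read up to and including its first term with mark $1$. In this i.i.d.\ sequence, the first step of each term has law $P_i$, and its mark is $1$ with probability at least $1/m$.
\end{itemize}

\paragraph{The trace on two states.}
For $i\ne j$, let $\tau_1<\dots<\tau_L$ be the visits to $\{i,j\}$. The \emph{trace} is the word $\omega=(\omega_1,\dots,\omega_{L+1})$, where $\omega_l=X_{\tau_l}$ for $l\le L$ and $\omega_{L+1}=\dagger$ is an end symbol. For $a\in\{i,j\}$, let $\mu_a$ be the joint law of $(X_1,\omega_2)$ when $X_0=a$. By the strong Markov property, for every possible trace $w=(w_1,\dots,w_{k+1})$,
\[
\Pr\big[\omega=w,\ X_{\tau_l+1}=y_l\text{ for }l\le k\big]=\Pr[\omega_1=w_1]\prod_{l\le k}\mu_{w_l}(y_l,w_{l+1}).
\]
From this product form we read off:
\begin{itemize}
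\item[(T)] The trace is a Markov chain on $\{i,j,\dagger\}$, run until it reaches $\dagger$. Given the trace, the states $X_{\tau_l+1}$ are independent, with laws $\mu_{\omega_l}(\,\cdot\mid\omega_{l+1})$.
\end{itemize}

\section{Distance between Markov Chains Along a Trajectory}
\label{sec:distance}

Our tester will reject once $H$ exceeds a constant multiple of $n$. In this section we study how fast $H$ grows when $\Dist(P,Q)\ge\eps$.

\paragraph{When one chain is reversible.}
For a nonnegative vector $v$, define
\[
\En_P(v)=\sum_{i<j}\Big(\sqrt{v_iP_{ij}}-\sqrt{v_jP_{ji}}\Big)^2 .
\]
This energy measures how far $v$ is from satisfying detailed balance for $P$. A vector of small energy has to put weight on rows where $P$ and $Q$ differ.

\begin{lemma}\label{lem:spectral}
For any two chains $P,Q$ and any nonnegative vector $v$,
\[
\Dist(P,Q)\sum_iv_i\ \le\ 2\min\{\En_P(v),\En_Q(v)\}+\frac92\sum_iv_ih_i .
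\]
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the bound with $\En_P(v)$. Let $\widetilde S_{ij}=\sqrt{S_{ij}S_{ji}}$. It is known that $\rho(\widetilde S)\le\rho(S)$~\cite{Sch86}. Indeed, Cauchy--Schwarz over paths gives $(\widetilde S^k)_{ij}\le\sqrt{(S^k)_{ij}(S^k)_{ji}}$, and Gelfand's formula applies.

Write $V=\sum_iv_i$ and $\Delta=\sum_iv_ih_i$, and define matrices
\[
A_{ij}=\sqrt{v_iP_{ij}},\qquad B_{ij}=\sqrt{v_iQ_{ij}},\qquad C_{ij}=\sqrt{A_{ij}B_{ij}}=\sqrt{v_iS_{ij}}.
\]
Then $\|A-B\|^2=\Delta$, $\|C\|^2=V-\Delta/2$ and $\|A-A^\top\|^2=2\En_P(v)$. Each $C_{ij}$ lies between $A_{ij}$ and $B_{ij}$, so $\|C-A\|\le\sqrt\Delta$. Therefore
\[
\tfrac12\|C-C^\top\|^2\le\tfrac12\Big(\sqrt{2\En_P(v)}+2\sqrt\Delta\Big)^2\le2\En_P(v)+4\Delta .
\]
Since $\widetilde S$ is symmetric, the Rayleigh bound for the vector $(\sqrt{v_i})_i$ gives
\[
\rho(S)V\ge\sum_{i,j}\sqrt{v_iv_j}\,\widetilde S_{ij}=\langle C,C^\top\rangle=\|C\|^2-\tfrac12\|C-C^\top\|^2\ge V-2\En_P(v)-\tfrac92\Delta. \qedhere
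\]
\end{proof}

We will take $v=N$. The visit counts may be far from proportional to a stationary distribution, but their energy is small for every $m$. The idea of comparing visit counts through effective resistance is familiar from work on cover times~\cite{KKLV00,DLP12}.

\begin{lemma}\label{lem:energy}
If $P$ is reversible, then $\E[\En_P(N)]\le25n$.
\end{lemma}

\begin{proof}
Fix $i\ne j$ with $P_{ij}>0$; the other pairs contribute nothing. In the trace on $\{i,j\}$, let $a$ and $\alpha$ be the transition probabilities from $i$ to $j$ and from $i$ to $\dagger$, and put $b=a+\alpha$. Start the chain at $i$. If the next symbol of the trace is $j$, then the chain reaches $j$ before returning to $i$. If the chain does so, then the next symbol is $j$ or $\dagger$. Hence $a\le\gamma_{ij}\le b$.

The quantity $\alpha\E[N_i]$ is the expected number of steps $i\to\dagger$ in the trace, so it is at most $1$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$, we get
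\begin{equation}
\E\Big[\big(\sqrt{\gamma_{ij}N_i}-\sqrt{bN_i}\big)^2\Big]\le\alpha\E[N_i]\le1. \label{eq:run1}
\end{equation}

Let $K_i$ be the number of maximal blocks of consecutive $i$'s in the trace. The lengths of these blocks are holding times of a Markov chain. Given $K_i$, they are therefore independent geometric variables with mean $1/b$ and variance at most $1/b^2$. Their sum is $N_i$, so $\E[(bN_i-K_i)^2\mid K_i]\le K_i$. Now $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ for $y>0$, and $N_i=0$ when $K_i=0$. Thus
\begin{equation}
\E\Big[\big(\sqrt{bN_i}-\sqrt{K_i}\big)^2\Big]\le1. \label{eq:run2}
\end{equation}

The analogues of~\eqref{eq:run1} and~\eqref{eq:run2} hold for $j$. Blocks of $i$'s and $j$'s alternate, so $|\sqrt{K_i}-\sqrt{K_j}|\le1$. Combining these five bounds by the triangle inequality in $L^2$,
\[
\E\Big[\big(\sqrt{\gamma_{ij}N_i}-\sqrt{\gamma_{ji}N_j}\big)^2\Big]\le25 .
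\]
By~\eqref{eq:foster}, $P_{ij}/\gamma_{ij}=P_{ji}/\gamma_{ji}=\pi_iP_{ij}R_{ij}$. So the pair $\{i,j\}$ contributes at most $25\pi_iP_{ij}R_{ij}$ to $\E[\En_P(N)]$, and Foster's theorem bounds the sum.
\end{proof}

\paragraph{Arbitrary chains.}
Without reversibility, $H$ can be much smaller than $\eps T$. In an example from~\cite{DDG18}, $P$ is a directed cycle and $Q$ replaces one of its arcs by a loop. Then $\Dist(P,Q)=1$, while $H$ is about $2T/n$. However, the trajectory of $P$ uses a transition that $Q$ forbids. We show that slow growth of $H$ always comes with a transition that is very unlikely under $Q$, up to a factor $\log n$ in the rate.

We first need to control the powers of $S$. A bound for this purpose with prefactor $(3kn)^n$ at the $k$th power is given in~\cite[Lemma 4.1]{BKW26}. The following version avoids the logarithm in the exponent.

\begin{lemma}\label{lem:powers}
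If $\rho(S)\le1-\eps$, then every row sum of $\sum_{k\ge0}e^{\eps k/2}S^k$ is at most $e^n\,n/\eps$.
\end{lemma}

\begin{proof}
For $0\le u\le\eps/2$ we have $e^u\rho(S)\le(1-\eps)/(1-\eps/2)\le1-\eps/2$, so $G(u)=\sum_{k\ge0}e^{uk}S^k$ converges. As $S$ is nonnegative, $(S^k)_{yy}\le\rho(S)^k$. Hence $G_{yy}(u)\le2/\eps$ and $G_{yy}(0)\le1/\eps$.

Give a path the product of the weights $e^uS_{ij}$ of its steps, so that $G_{xz}(u)$ is the total weight of paths from $x$ to $z$. Let $F_{xy}(u)$ be the total weight of paths from $x$ that end on first reaching $y$, with $F_{yy}=1$. Splitting a path where it first reaches $y$ gives $G_{xy}=F_{xy}G_{yy}$ and $F_{xy}G_{yz}\le G_{xz}$. Therefore $G_{xy}G_{yz}\le G_{yy}G_{xz}$, and
\[
\frac{d}{du}G_{xz}\le\sum_{k\ge0}(k+1)e^{uk}(S^k)_{xz}=\sum_yG_{xy}G_{yz}\le\frac{2n}{\eps}\,G_{xz}.
\]
It follows that $G_{xz}(\eps/2)\le e^nG_{xz}(0)$. The row sums of $S$ are at most $1$, so $F_{xz}(0)\le1$ and $G_{xz}(0)\le1/\eps$. Summing over $z$ proves the lemma.
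\end{proof}

\begin{lemma}\label{lem:general}
Let $P,Q$ be any chains with $\Dist(P,Q)\ge\eps$, and let $m\ge n/\eps$. With probability at least $0.98$, at least one of the following holds:
\begin{enumerate}
\item[(i)] some observed transition $i\to j$ has $P_{ij}>n^{21}Q_{ij}$;
\item[(ii)] $\eps T\le21(9H+5)\ln n+2n+10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound the log-likelihood ratio $\Lambda=\sum_{t<T}\ln(P_{X_tX_{t+1}}/Q_{X_tX_{t+1}})\in(-\infty,\infty]$ from both sides. Summing over paths, as in~\cite{Kaz78}, gives $\E[e^{-\Lambda/2}\mid T=k,X_0=x]=\sum_z(S^k)_{xz}$. By~\eqref{eq:T} and Lemma~\ref{lem:powers},
\[
\E\big[e^{(\eps T-\Lambda)/2}\big]\le\frac{e^n\,n}{m\eps}\le e^n .
\]
So $\eps T\le\Lambda+2n+10$, except with probability at most $e^{-5}$.

Put $\lambda=1/(21\ln n)\le1/2$. When $P_{ij}>0$, define $\psi_{ij}=(P_{ij}/Q_{ij})^\lambda$ if $P_{ij}\le n^{21}Q_{ij}$, and $\psi_{ij}=0$ otherwise. Thus $\psi_{ij}\le e$. With $x=\sqrt{Q_{ij}/P_{ij}}$, we claim that
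\[
\psi_{ij}\le1+2\lambda(1-x)+8(1-x)^2 .
\]
For $x<1/2$ the right side exceeds $3$. For $x\ge1/2$ the claim follows from Taylor's theorem, since the second derivative of $x^{-2\lambda}$ is at most $16$ on $[1/2,\infty)$. Averaging over $j\sim P_i$,
\[
\sum_{j:P_{ij}>0}P_{ij}\psi_{ij}\le1+\lambda h_i+8h_i\le e^{9h_i}.
\]
Hence $\prod_{t<k}\psi_{X_tX_{t+1}}e^{-9h_{X_t}}$ is a supermartingale in $k$. Since $T$ is independent of it, its value at $k=T$ has mean at most $1$. That value is thus at most $e^5$, except with probability at most $e^{-5}$. If (i) fails, the value equals $e^{\lambda\Lambda-9H}$, so $\Lambda\le21(9H+5)\ln n$. The two bounds on $\Lambda$ give (ii).
\end{proof}

\section{Identity Testing of Markov Chains}
\label{sec:testing}

We now solve Problem~\eqref{eq:problem}. The tester is built on the weighted collision count
\begin{equation}
Z=\sum_{i:\,M_i\ge2}\ \frac1{M_i}\sum_{\substack{s,t\le M_i\\ s\ne t}}\left(\frac{\one[Y_{i,s}=Y_{i,t}]}{Q_{i,Y_{i,s}}}-1\right), \label{eq:Z}
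\end{equation}
with the conventions $0/0=0$ and $1/0=\infty$. Note that $Z$ ignores the last departure from each state.

\paragraph{Our approach.}
Suppose first that the $M_i$ were fixed and the rows independent. Then under the null hypothesis each row would have mean zero and variance $O(n)$, so $|Z|=O(n)$, while under the alternative $Z$ would grow at least in proportion to $H$. In reality the $M_i$ depend on the samples and the rows are dependent. Bounding each row separately gives only $|Z|=O(n^{3/2})$, so we need the cross moment of two rows to be $O(1)$.

To get this, we condition on the trace on the two states. The two rows then become independent. Furthermore, the trace reveals only one of three symbols about each sample. The conditional mean of a row is therefore a statistic of the same form over an alphabet of size three, and its second moment is $O(1)$.

\begin{definition}
Let $W,W'$ be i.i.d.\ with finite support. A symmetric function $g$ on pairs from the support is a \emph{$\kappa$-kernel} for the law of $W$ if
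\[
\E[g(w,W)]=0\ \text{ for all }w,\qquad \big|\E[g(W,W')\phi(W)\phi(W')]\big|\le\kappa\,\E[\phi(W)^2]\ \text{ for all real }\phi .
\]
\end{definition}

Suppose the law $p$ of $W$ has at most $d$ atoms. The symmetric matrix $[\sqrt{p_w}\,g(w,w')\sqrt{p_{w'}}]$ has its eigenvalues in $[-\kappa,\kappa]$, and one of them is zero. Summing their squares gives
\begin{equation}
\E[g(W,W')^2]\le(d-1)\kappa^2. \label{eq:HS}
\end{equation}

\paragraph{A single row.}
The next lemma allows the number of samples to depend on the samples, in the way described by (E).

\begin{lemma}\label{lem:row}
Let $(W_s,\zeta_s)_{s\ge1}$ be i.i.d.\ pairs, where $W_s$ takes at most $d$ values, $\zeta_s\in\{0,1\}$ and $\Pr[\zeta_s=1]>0$. The two coordinates of a pair may be dependent. Let $M=\min\{s:\zeta_s=1\}-1$, let $g$ be a $\kappa$-kernel for the law of $W_1$, and put $U_k=\sum_{s,t\le k,\,s\ne t}g(W_s,W_t)$. Then, reading $0/0$ as $0$,
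\[
\E\big[(U_M/M)^2\big]\le8(d-1)\kappa^2 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\Pr[\zeta_1=1]$, $\beta=1-\alpha$, $\bar\zeta_s=1-\zeta_s$, $g_{st}=g(W_s,W_t)$ and $\sigma^2=\E[g_{12}^2]$. We have
\[
\E\big[U_k^2\,\one[M=k]\big]=\alpha\,\E\big[U_k^2\,\bar\zeta_1\cdots\bar\zeta_k\big].
\]
Let $(k)_r=k(k-1)\cdots(k-r+1)$. The expansion of $U_k^2$ has $2(k)_2$ terms with two distinct indices, $4(k)_3$ terms with three, and $(k)_4$ terms with four.

Since $g$ has mean zero in each argument, $\E[g(w,W_2)\bar\zeta_2]=-\E[g(w,W_2)\zeta_2]$ for every $w$. Together with Cauchy--Schwarz, this bounds the three kinds of terms:
\begin{align*}
\E[g_{12}^2\,\bar\zeta_1\bar\zeta_2]&\le\sigma^2,\\
\E[g_{12}g_{13}\,\bar\zeta_1\bar\zeta_2\bar\zeta_3]&=\E\Big[\bar\zeta_1\,\big(\E[g_{12}\zeta_2\mid W_1]\big)^2\Big]\le\alpha\sigma^2,\\
\E[g_{12}g_{34}\,\bar\zeta_1\bar\zeta_2\bar\zeta_3\bar\zeta_4]&=\big(\E[g_{12}\zeta_1\zeta_2]\big)^2\le\alpha^2\sigma^2 .
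\end{align*}
Each index that does not occur in a term contributes a factor $\beta$. Divide by $k^2\ge(k)_2$ and sum over $k$:
\[
\E\big[(U_M/M)^2\big]\le\sigma^2\Big(2\alpha\sum_{k\ge2}\beta^{k-2}+4\alpha^2\sum_{k\ge3}(k-2)\beta^{k-3}+\alpha^3\sum_{k\ge4}(k-2)(k-3)\beta^{k-4}\Big).
\]
The three terms in parentheses equal $2$, $4$ and $2$. Now apply~\eqref{eq:HS}.
\end{proof}

\paragraph{All rows together.}
The following lemma is the main step of the paper. It makes no assumption on $P$, on $m$, or on the starting state.

\begin{lemma}\label{lem:rows}
For each $i$, let $g_i$ be a $\kappa$-kernel for $P_i$, and put
\[
D_i=\frac1{M_i}\sum_{s,t\le M_i,\ s\ne t}g_i(Y_{i,s},Y_{i,t}),
\]
with $D_i=0$ if $M_i\le1$. Then $\E\big[(\sum_iD_i)^2\big]\le24\kappa^2n^2$.
\end{lemma}

\begin{proof}
Condition on $N_i\ge1$ and use (E). Lemma~\ref{lem:row}, applied to the first steps of the excursions from $i$, gives $\E[D_i^2]\le8(n-1)\kappa^2$. It remains to show that $|\E[D_iD_j]|\le16\kappa^2$ for $i\ne j$.

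Let $\omega$ be the trace on $\{i,j\}$. It determines $M_i$ and $M_j$. Given $\omega$, the variables $D_i$ and $D_j$ depend on disjoint sets of the states $X_{\tau_l+1}$. So by (T),
\begin{equation}
\E[D_iD_j]=\E\big[\,\E[D_i\mid\omega]\cdot\E[D_j\mid\omega]\,\big]. \label{eq:factor}
\end{equation}

Let $W_s\in\{i,j,\dagger\}$ be the symbol that follows the $s$th occurrence of $i$ in $\omega$. Take independent pairs $(Y,W)$ and $(Y',W')$ with law $\mu_i$; in particular $Y,Y'\sim P_i$. For $w,w'$ in the support of $W$, define
\[
\bar g(w,w')=\E[g_i(Y,Y')\mid W=w,\ W'=w'].
\]
By (T) again,
\begin{equation}
\E[D_i\mid\omega]=\frac1{M_i}\sum_{s,t\le M_i,\ s\ne t}\bar g(W_s,W_t). \label{eq:projected}
\end{equation}

We check that $\bar g$ is a $\kappa$-kernel for the law of $W$. It is symmetric, and $\E[\bar g(w,W')]=\E[g_i(Y,Y')\mid W=w]=0$. Given $\phi$, put $\tilde\phi(y)=\E[\phi(W)\mid Y=y]$. Then
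\[
\big|\E[\bar g(W,W')\phi(W)\phi(W')]\big|=\big|\E[g_i(Y,Y')\tilde\phi(Y)\tilde\phi(Y')]\big|\le\kappa\,\E[\tilde\phi(Y)^2]\le\kappa\,\E[\phi(W)^2].
\]

Finally, $W_s$ is a function of the $s$th marked excursion from $i$. It equals $j$ if that excursion contains a visit to $j$; otherwise it equals $i$ or $\dagger$ according as the mark is $0$ or $1$. For a term of the i.i.d.\ sequence in (E), this function has the law of $W$. So, given $N_i\ge1$, Lemma~\ref{lem:row} applies to~\eqref{eq:projected} with $d=3$. Since~\eqref{eq:projected} vanishes when $N_i=0$, we obtain
\[
\E\big[(\E[D_i\mid\omega])^2\big]\le16\kappa^2 .
\]
The same holds for $j$. Cauchy--Schwarz in~\eqref{eq:factor} completes the proof.
\end{proof}

When $P\ne Q$, the ratios $P_{ij}/Q_{ij}$ are unbounded and $Z$ can have a very large variance. In that case we only need a lower bound on $Z$, so we may truncate the ratios in the analysis.

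\begin{lemma}\label{lem:Z}
If $P=Q$, then $\E[Z^2]\le24n^2$. For any $P$ and $Q$,
\[
\Pr\big[Z\ge H/2-158n\big]\ge0.94 .
\]
\end{lemma}

\begin{proof}
Fix a row $i$, write $p=P_i$ and $q=Q_i$, and let $Y,Y'\sim p$ be independent. On the support of $p$, define
\[
r(y)=\min\{p_y/q_y,\,3\},\qquad \bar r=\E[r(Y)],\qquad \theta_i=\bar r-1,\qquad f_i(y)=r(y)-\bar r .
\]
We first show that
\begin{equation}
h_i\le\theta_i\le2\qquad\text{and}\qquad \E[f_i(Y)^2]\le4\theta_i. \label{eq:theta}
\end{equation}
Write $\theta_i=\sum_yc_y$ with $c_y=p_yr(y)-2p_y+q_y$, where $c_y=q_y$ if $p_y=0$. If $0<p_y\le3q_y$, then $c_y=(p_y-q_y)^2/q_y$ and $p_y(r(y)-1)^2\le3c_y$. If $p_y>3q_y$, then $c_y=p_y+q_y$ and $p_y(r(y)-1)^2\le4c_y$. In all cases $c_y\ge(\sqrt{p_y}-\sqrt{q_y})^2$. Since $\bar r\le3$ and $\E[f_i(Y)^2]\le\E[(r(Y)-1)^2]$, summing over $y$ gives~\eqref{eq:theta}.

Next we take the Hoeffding decomposition~\cite{Hoe48} of the truncated summand. Put
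\[
g_i(y,y')=\one[y=y']\frac{r(y)}{p_y}-r(y)-r(y')+\bar r,\qquad \xi_i(y)=\theta_i+2f_i(y)=2r(y)-2-\theta_i .
\]
Then $|\xi_i|\le4$. Direct computation gives $\E[g_i(y,Y)]=0$ and
\[
\E[g_i(Y,Y')\phi(Y)\phi(Y')]=\E\big[r(Y)\,(\phi(Y)-\E[\phi(Y)])^2\big].
\]
So $g_i$ is a $3$-kernel for $P_i$. Because $1/q_y\ge r(y)/p_y$,
\begin{equation}
\frac{\one[y=y']}{q_y}-1\ \ge\ g_i(y,y')+\frac{\xi_i(y)+\xi_i(y')}2 . \label{eq:hoeffding}
\end{equation}
Let $D=\sum_iD_i$ be the sum in Lemma~\ref{lem:rows} for these kernels.

If $P=Q$, then $r=1$, $\xi_i=0$, each $g_i$ is a $1$-kernel, and~\eqref{eq:hoeffding} is an equality. Thus $Z=D$, and Lemma~\ref{lem:rows} gives the first claim.

In general, by~\eqref{eq:hoeffding}, a row with $M_i\ge2$ contributes to $Z$ at least
\[
D_i+\frac{M_i-1}{M_i}\sum_{s\le M_i}\xi_i(Y_{i,s})\ \ge\ D_i+\sum_{s\le N_i}\xi_i(Y_{i,s})-8 .
\]
For a row with $M_i\le1$ we have $N_i\le2$, so the right side is at most $0$. Hence
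\begin{equation}
Z\ge D+\sum_{t<T}\xi_{X_t}(X_{t+1})-8n. \label{eq:Zlower}
\end{equation}
By Lemma~\ref{lem:rows}, $\Pr[D<-70n]\le216/4900<0.05$.

For the middle term, use $|f_i|\le3$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$, and~\eqref{eq:theta}:
\[
\E\big[e^{-(\xi_i(Y)-\theta_i/2)/32}\big]=e^{-\theta_i/64}\,\E\big[e^{-f_i(Y)/16}\big]\le e^{-\theta_i/64}(1+\theta_i/64)\le1 .
\]
So $\exp\big(-\frac1{32}\sum_{t<k}(\xi_{X_t}(X_{t+1})-\theta_{X_t}/2)\big)$ is a supermartingale in $k$, and its value at the independent time $T$ has mean at most $1$. Except with probability at most $e^{-5}<0.01$, we therefore have
\[
\sum_{t<T}\xi_{X_t}(X_{t+1})\ge\frac12\sum_{t<T}\theta_{X_t}-160\ge\frac H2-80n .
\]
Substituting both bounds into~\eqref{eq:Zlower} proves the second claim.
\end{proof}

We can now state the tester.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Collision Tester with Geometric Stopping.}

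\smallskip
\textbf{Input:} a chain $Q$, an integer $m$, and a trajectory $X_0,\dots,X_{5m}$ of $P$.
\begin{enumerate}
\item Draw $T$ from the geometric distribution on $\{1,2,\dots\}$ with mean $m$. If $T>5m$, \textsc{Reject}. Otherwise keep $X_0,\dots,X_T$.
\item If some observed transition $i\to j$ has $N_iQ_{ij}\le1/(100n^2)$, \textsc{Reject}.
\item If the statistic~\eqref{eq:Z} satisfies $Z>20n$, \textsc{Reject}.
\item If $Q$ is reversible and $\En_Q(N)>500n$, \textsc{Reject}.
\item Otherwise, \textsc{Accept}.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 1--3 take $O(m+n)$ arithmetic operations, because $Z$ is computed from the counts of the retained transitions. Step 4 takes $O(n^2)$. When $P$ is reversible, and in particular in the symmetric case, Step 3 alone detects the alternative. Step 4 serves the case where only $Q$ is reversible, and Step 2 the case where neither is.

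\begin{theorem}\label{thm:upper}
Let $P$ and $Q$ be Markov chains on $n\ge2$ states, let $0<\eps\le1$, and let the initial distribution be arbitrary. If $P=Q$, Algorithm~1 accepts with probability at least $0.87$. If $\Dist(P,Q)\ge\eps$, it rejects with probability at least $0.87$ in each of the following cases:
\begin{enumerate}
\item[(a)] at least one of $P,Q$ is reversible, and $m\ge3\cdot10^5\,n/\eps$;
\item[(b)] $P,Q$ are arbitrary, and $m\ge10^7\,n\ln n/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $P=Q$. Step 1 rejects with probability at most $0.01$. A transition $i\to j$ can trigger Step 2 only if $Q_{ij}>0$ and it is among the first $\lfloor1/(100n^2Q_{ij})\rfloor$ departures from $i$. This has probability at most $1/(100n^2)$, so Step 2 rejects with probability at most $0.01$. By Markov's inequality and Lemmas~\ref{lem:Z} and~\ref{lem:energy}, Steps 3 and 4 reject with probability at most $24/400$ and $25/500$. The total is at most $0.13$.

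Now suppose $\Dist(P,Q)\ge\eps$. By~\eqref{eq:T} and Lemma~\ref{lem:Z}, with probability at least $0.93$,
\begin{equation}
T\ge m/100\qquad\text{and}\qquad Z\ge H/2-158n. \label{eq:good}
\end{equation}
If~\eqref{eq:good} holds and the algorithm accepts, then $Z\le20n$, and so $H<400n$.

\emph{Case (a).} If $P$ is reversible, then $\En_P(N)\le500n$ with probability at least $0.95$ by Lemma~\ref{lem:energy}. If $Q$ is reversible, acceptance implies $\En_Q(N)\le500n$. So, outside an event of probability at most $0.12$, acceptance and Lemma~\ref{lem:spectral} with $v=N$ would give
\[
3000n\le\eps T\le2\cdot500n+\tfrac92\cdot400n=2800n,
\]
which is impossible.

\emph{Case (b).} Outside an event of probability at most $0.09$, both~\eqref{eq:good} and the conclusion of Lemma~\ref{lem:general} hold. Suppose that the algorithm accepts. Alternative (ii) of that lemma would give
\[
10^5\,n\ln n\le\eps T\le21(3600n+5)\ln n+2n+10,
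\]
which is false for all $n\ge2$. So some observed transition $i\to j$ has $P_{ij}>n^{21}Q_{ij}$. It passed Step 2, hence
\[
H\ge N_i\Big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\Big)^2\ge\frac{N_iP_{ij}}4\ge\frac{n^{21}N_iQ_{ij}}4>\frac{n^{19}}{400}\ge400n .
\]
This contradicts $H<400n$.
\end{proof}

The theorem holds from every starting state. We may therefore run the tester on $O(\log(1/\delta))$ consecutive segments of one trajectory and take a majority vote, which reduces the error probability to $\delta$.

\section{A Lower Bound for Identity Testing of Symmetric Markov Chains}
\label{sec:lower}

The bound $\Omega(n/\eps)$ is due to~\cite{DDG18}, and so is the construction below, apart from self-loops. The proof in the arXiv version of that paper discards trajectories that cross some pair of states three times. It bounds their probability by $O(\ell^3/n^4)$ at length $\ell$, which for $\ell\approx n/\eps$ is small only when $\eps\gg n^{-1/3}$. To confirm that Theorem~\ref{thm:upper}(a) is tight for all small $\eps$, we give a proof by the standard second-moment method (cf.~\cite{Pan08}).

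\begin{theorem}\label{thm:lower}
For all $n\ge4$ and $0<\eps\le1/8$ there is a symmetric chain $Q$ on $n$ states for which every tester solving~\eqref{eq:problem} needs more than $n/(500\eps)$ transitions, even if $P$ is promised to be symmetric.
\end{theorem}

\begin{proof}
Write $n=2k$ or $n=2k+3$, so that $k\ge n/5$, and put $\eta=\sqrt{8\eps}\le1$. For a symmetric $k\times k$ sign matrix $\sigma$, define symmetric chains on $[k]\times\{\pm1\}$ by
\[
Q_{(u,a),(v,b)}=\frac1{2k},\qquad P^\sigma_{(u,a),(v,b)}=\frac{1+\eta\,\sigma_{uv}\,ab}{2k}.
\]
If $n$ is odd, add three states on which $Q$ stays put and $P^\sigma$ walks on a triangle; the corresponding rows of $S$ vanish. Every other row of $S$ sums to $(\sqrt{1+\eta}+\sqrt{1-\eta})/2\le1-\eta^2/8$. Hence $\Dist(P^\sigma,Q)\ge\eps$.

Start uniformly on $[k]\times\{\pm1\}$, observe $\ell$ transitions, and write $X_t=(u_t,a_t)$. Under all of these chains, $a_0,u_0,\dots,u_\ell$ are independent and uniform. Condition on them, and let $e_t=\{u_t,u_{t+1}\}$. The signs $a_ta_{t+1}$ are then independent, with mean $0$ under $Q$ and mean $\eta\sigma_{e_t}$ under $P^\sigma$.

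Choose $\sigma$ uniformly, and let $\sigma'$ be an independent copy. Let $c_e$ be the number of $t<\ell$ with $e_t=e$, and let $C=\sum_e\binom{c_e}2$. The conditional $\chi^2$-divergence of the mixture from the law under $Q$ satisfies
\[
1+\chi^2=\E_{\sigma,\sigma'}\prod_{t<\ell}\big(1+\eta^2\sigma_{e_t}\sigma'_{e_t}\big)=\prod_e\sum_{r\ge0}\binom{c_e}{2r}\eta^{4r}\le\exp(\eta^4C),
\]
since $\binom c{2r}\le\binom c2^r/r!$. The Kullback--Leibler divergence is at most $\ln(1+\chi^2)$. By the chain rule, the divergence between the two laws of the whole trajectory is thus at most $\eta^4\E[C]$.

We have $\Pr[e_s=e_t]=1/k$ if $|s-t|=1$, and $\Pr[e_s=e_t]\le2/k^2$ if $|s-t|\ge2$. For $\ell\le n/(500\eps)\le k/(100\eps)$, this gives
\[
\eta^4\E[C]\le64\eps^2\Big(\frac\ell k+\frac{\ell^2}{k^2}\Big)\le0.08+0.0064 .
\]
By Pinsker's inequality the total variation distance is below $1/3$. So no tester is correct with probability $2/3$ under both laws.
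\end{proof}

\section{Open Questions}
\label{sec:open}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case trajectory length, at constant confidence, whenever one of the chains is reversible. Three questions remain.
\begin{enumerate}
\item Do $O(n/\eps)$ steps suffice when neither chain is reversible? Our factor $\log n$ arises only in Lemma~\ref{lem:general}, where a log-likelihood ratio is compared with $H$.
\item What is the optimal dependence on the error probability $\delta$? Majority voting gives $O(n\log(1/\delta)/\eps)$ in the reversible case. A better bound would seem to require a version of Lemma~\ref{lem:rows} that controls tails.
\item How much shorter can the trajectory be for a particular $Q$, such as a sparse one? Under the null hypothesis, sparsity improves the bound on the diagonal terms in Lemma~\ref{lem:rows}, but it does not improve our bound on the cross terms.
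\end{enumerate}

\begin{thebibliography}{KKLV00}

\bibitem[ADK15]{ADK15}
J.~Acharya, C.~Daskalakis, and G.~Kamath.
Optimal testing for properties of distributions.
In \emph{NIPS}, 2015.

\bibitem[AG57]{AG57}
T.~W. Anderson and L.~A. Goodman.
Statistical inference about Markov chains.
\emph{Annals of Mathematical Statistics}, 28:89--110, 1957.

\bibitem[Bil61]{Bil61}
P.~Billingsley.
Statistical methods in Markov chains.
\emph{Annals of Mathematical Statistics}, 32:12--40, 1961.

\bibitem[BKW26]{BKW26}
E.~Bensimon, A.~Kontorovich, and G.~Wolfer.
Mixing-agnostic estimation of Markov chains.
arXiv:2612.27428, 2026.

\bibitem[CB19]{CB19}
Y.~Cherapanamjeri and P.~L. Bartlett.
Testing symmetric Markov chains without hitting.
In \emph{COLT}, PMLR 99:758--785, 2019. arXiv:1902.01999.

\bibitem[CDL21]{CDL21}
S.~O. Chan, Q.~Ding, and S.~H. Li.
Learning and testing irreducible Markov chains via the $k$-cover time.
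In \emph{ALT}, 2021.

\bibitem[DDG18]{DDG18}
C.~Daskalakis, N.~Dikkala, and N.~Gravin.
Testing symmetric Markov chains from a single trajectory.
In \emph{COLT}, PMLR 75:385--409, 2018. arXiv:1704.06850.

\bibitem[DKW18]{DKW18}
C.~Daskalakis, G.~Kamath, and J.~Wright.
Which distribution distances are sublinearly testable?
In \emph{SODA}, 2018.

\bibitem[DLP12]{DLP12}
J.~Ding, J.~R. Lee, and Y.~Peres.
Cover times, blanket times, and majorizing measures.
\emph{Annals of Mathematics}, 175:1409--1471, 2012.

\bibitem[Fos49]{Fos49}
R.~M. Foster.
The average impedance of an electrical network.
In \emph{Contributions to Applied Mechanics (Reissner Anniversary Volume)}, pages 333--340, 1949.

\bibitem[FW22]{FW22}
S.~Fried and G.~Wolfer.
Identity testing of reversible Markov chains.
In \emph{AISTATS}, 2022. arXiv:2105.06347.

\bibitem[Hoe48]{Hoe48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
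\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Kaz78]{Kaz78}
D.~Kazakos.
The Bhattacharyya distance and detection between Markov chains.
\emph{IEEE Transactions on Information Theory}, 24(6):747--754, 1978.

\bibitem[KKLV00]{KKLV00}
J.~Kahn, J.~H. Kim, L.~Lov\'asz, and V.~H. Vu.
The cover time, the blanket time, and the Matthews bound.
In \emph{FOCS}, 2000.

\bibitem[LP16]{LP16}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[Pan08]{Pan08}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete data.
\emph{IEEE Transactions on Information Theory}, 54(10):4750--4755, 2008.

\bibitem[Sar14]{Sar14}
M.~Sart.
Estimation of the transition density of a Markov chain.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 50(3):1028--1068, 2014.

\bibitem[Sch86]{Sch86}
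A.~J. Schwenk.
Tight bounds on the spectral radius of asymmetric nonnegative matrices.
\emph{Linear Algebra and its Applications}, 75:257--265, 1986.

\bibitem[VV14]{VV14}
G.~Valiant and P.~Valiant.
An automatic inequality prover and instance optimal identity testing.
In \emph{FOCS}, 2014.

\bibitem[WK20]{WK20}
G.~Wolfer and A.~Kontorovich.
Minimax testing of identity to a reference ergodic Markov chain.
In \emph{AISTATS}, 2020. arXiv:1902.00080.

\bibitem[WW23]{WW23}
G.~Wolfer and S.~Watanabe.
A geometric reduction approach for identity testing of reversible Markov chains.
arXiv:2302.08059, 2023.

\end{thebibliography}

\end{document}
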